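# Covariance Estimation with Projected Data: The Worst-Case Excitation Threshold for Strong Consistency of Maximum Likelihood

Claude

*Autonomous unpublished manuscript*

***Abstract*—Independent Gaussian vectors are observed through deterministic, time-varying projections (pilots), in white Gaussian noise of known positive variance. We study the maximum likelihood estimator of their covariance over positive semidefinite matrices. Let $\lambda_T$ be the smallest eigenvalue of the information carried by the first $T$ pilots, and let $\rho_T\ge1$ bound their power relative to the noise. We prove strong consistency, for every linear covariance structure, whenever $\lambda_T/(\log\log T+\log\rho_T)\to\infty$. This threshold is exact in the worst case over pilots: in the unstructured model, both terms are needed at every singular covariance of rank at least two. The proof rests on a finite-sample likelihood inequality valid for arbitrary deterministic pilots. We apply the results to downlink and uplink Massive MIMO.**

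## I. Introduction

Channel estimation in Massive MIMO relies on spatial covariance matrices, which must themselves be learned from short and changing pilot sequences. Decurninge and Guillaud [1] treated this task as maximum likelihood (ML) estimation from projected data. Their Theorem 1, derived from Hoadley's theorem [2], asserts almost sure convergence when the pilot powers are bounded above and below and every direction is excited at a rate proportional to the number $T$ of slots. Section II shows that its excitation hypothesis needs a correction. Our main question is how far the linear rate and the power bounds can be relaxed.

Regression theory suggests that any divergent amount of information should suffice. With a fixed design, this is true for linear least squares [3] and for the quasi-likelihood estimators of Chen, Hu and Ying [4]. In nonlinear regression, Wu [5] showed that divergence is necessary, and that it is sufficient for finite parameter sets. The closest sufficient condition known to us is due to Pronzato [6], who requires information growing faster than $\log\log T$, with finitely many design points and a compact parameter set. Here the pilots are arbitrary, the parameter set is an unbounded cone, and the log-likelihood is not concave.

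Several finite-sample results are also related. For linear covariance models, [7] studies a region of concavity of the likelihood under identically distributed sampling, and [8] bounds the ML error for two variance components. The bounds of [9] for regression in exponential families concern $\rho$-estimators and contain a factor $\log T$. For uniformly random projections, [10] obtains nearly minimax rates with a back-projection estimator.

In this article we prove that, for deterministic pilots, the global ML estimator of [1] is strongly consistent as soon as

$$\frac{\lambda_T}{\log\log T+\log\rho_T}\longrightarrow\infty. \tag{1}$$

We also prove a matching converse for the unstructured model, at each singular covariance of rank at least two. The converse concerns classes of pilots defined by growth bounds on $\lambda_T$ and $\rho_T$. It shows that the prediction from regression theory is false even at bounded power, and its proof exploits the semidefinite constraint. Convex constraints are known to be able to increase the risk of least squares [11], but we know of no earlier result on this loss of almost sure convergence or on its threshold.

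Section II sets up the model, Section III states the results, and Section IV specializes them to Massive MIMO. The main proofs are in the appendices.

## II. Problem Statement

As in [1], the observations are

$$y_t=P_t^Hh_t+n_t,\qquad h_t\sim\mathcal{CN}(0,R),\quad n_t\sim\mathcal{CN}(0,\sigma^2I),$$

where all $h_t,n_t$ are independent and $\sigma>0$ is known. The pilots $P_t\in\mathbb C^{N\times L_t}$ are deterministic. Pilots drawn independently of the channels and noise are covered by conditioning.

Given a linear space $\mathcal S$ of matrices, let $\Theta=\{S\in\mathcal S:S\succeq0\}$ and assume $R\in\Theta$. Let $V$ be the real span of $\Theta$, of dimension $d\ge1$. With $\Sigma_t(S)=P_t^HSP_t+\sigma^2I$, the ML estimator $\hat R_T$ is any global minimizer over $\Theta$ of

$$\mathcal L_T(S)=\sum_{t\le T}\left[\log\det\Sigma_t(S)+y_t^H\Sigma_t(S)^{-1}y_t\right].$$

Write $\|\cdot\|$ for the operator norm and $Q_t=P_t\Sigma_t(I)^{-1/2}$. The *excitation* and the *peak power* are

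$$\lambda_T=\min_{\Delta\in V,\ \|\Delta\|_F=1}\ \sum_{t\le T}\|Q_t^H\Delta Q_t\|_F^2,\qquad \rho_T=\max\Big\{1,\ \max_{t\le T}\frac{\|P_t\|^2}{\sigma^2}\Big\}.$$

Thus $\lambda_T$ is the smallest eigenvalue on $V$ of the Fisher information evaluated at $I$. Its increments lie in $[0,1]$. If $\rho_T$ is bounded, replacing $Q_t$ by $P_t$ changes $\lambda_T$ by a bounded factor. If $\lambda_T>0$, then $\mathcal L_T$ tends to infinity with $\|S\|$ on $\Theta$, so $\hat R_T$ exists.

The excitation hypothesis in [1, Thm. 1] is

$$\liminf_{T\to\infty}\frac1T\sum_{t\le T}\|P_t^Hx\|^4>0\quad\text{for all }x\ne0. \tag{2}$$

It does not ensure identifiability. If $N=2$ and $P_t$ alternates between the coordinate vectors $e_1,e_2$, then (2) holds, but the law of the data does not depend on $R_{12}$. The argument of [1] needs $\liminf\lambda_T/T>0$, and this is the condition that we weaken.

## III. Consistency of the ML Covariance Estimator

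### A. A finite-sample inequality

Define

$$A_t(\Delta)=\Sigma_t(R)^{-1/2}P_t^H\Delta P_t\Sigma_t(R)^{-1/2},\qquad \|\Delta\|_T^2=\sum_{t\le T}\|A_t(\Delta)\|_F^2.$$

We measure errors by twice the Bhattacharyya distance,

$$\mathcal B_T(S)=\sum_{t\le T}\Big[2\log\det\frac{\Sigma_t(S)+\Sigma_t(R)}2-\log\det\Sigma_t(S)-\log\det\Sigma_t(R)\Big].$$

With $\bar\mu=\max(1,\|R\|)$, Appendix A shows that

$$\lambda_T\log\big(1+\|S-R\|_F^2/\bar\mu^2\big)\le16\,\mathcal B_T(S)\qquad(S\in\Theta). \tag{3}$$

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $T_1\le T_2$ and $\Gamma\ge1$ satisfy $\|\Delta\|_{T_2}\le\Gamma\|\Delta\|_{T_1}$ on $V$, and put $s=1+\rho_{T_2}\|R\|$. For each $x>0$, with probability at least $1-e^{-x}$,*

$$\mathcal L_T(S)-\mathcal L_T(R)\ge\tfrac12\mathcal B_T(S)-C\big[d\log(2ds)+\log(1+\log\Gamma)+x\big]$$

*holds simultaneously for all $S\in\Theta$ and $T_1\le T\le T_2$.*

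At a single time we may take $\Gamma=1$, which gives

$$\mathcal B_T(\hat R_T)\le 2C\,[d\log(2ds)+x]. \tag{4}$$

Given $d$ and $s$, this bound does not depend on $T$, $N$, the pilot lengths or the conditioning of the design.

The order of (4) is attained at high signal-to-noise ratio. Take the unstructured model with $N\ge2$, $P_t=\sigma I$, $R=(s-1)I$ and $T=\lfloor N/2\rfloor$. By [1, Sec. III-D], $\hat R_T$ is the positive part of $(\sigma^2T)^{-1}\sum_t y_ty_t^H-I$, so it has at least $N-T$ zero eigenvalues. Hence $\mathcal B_T(\hat R_T)\ge\lfloor d/4\rfloor\log(s/4)$, which has order $d\log(2ds)$ when $s\ge8d$.

### B. Asymptotic properties

Put $\omega_T=\log\log T+\log\rho_T$. The next result is proved in Appendix B.

**Theorem 2.** *For every $\mathcal S$, every $R\in\Theta$ and every deterministic pilot sequence:*

*(a) If $\lambda_T/\omega_T\to\infty$, then almost surely $\|\hat R_T-R\|_F^2=O(\omega_T/\lambda_T)$. In particular, $\hat R_T\to R$ almost surely.*

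*(b) If $\lambda_T/\log(2\rho_T)\to\infty$, then $\|\hat R_T-R\|_F^2=O_P(\log(2\rho_T)/\lambda_T)$.*

### C. Optimality of the threshold

A *profile* is a pair of sequences $(a_T),(b_T)$ such that

$$a_0=0,\qquad 0\le a_T-a_{T-1}\le\tfrac18,\qquad a_T\to\infty,$$

and $b_T\ge1$ is nondecreasing. The increments of $a_T$ are bounded because those of $\lambda_T$ are. A pilot sequence *meets* the profile if $\lambda_T\ge a_T$ and $\rho_T\le b_T$ for all $T$. Appendix C proves the following converse.

**Theorem 3.** *Let $\mathcal S=\mathbb C^{N\times N}$ with $N\ge3$, let $R$ be singular, and fix a profile.*

*(a) Suppose that $R\neq0$ and $\liminf a_T/\log\log T<\infty$. There is a pilot sequence meeting the profile, with $\rho_T=1$, for which $\limsup\|\hat R_T-R\|_F>0$ almost surely. It also satisfies all the hypotheses of [1, Thm. 1].*

*(b) Suppose that $\operatorname{rank}R\ge2$, $b_T\to\infty$ and $\liminf a_T/\log b_T<\infty$. There is a pilot sequence meeting the profile for which $\limsup\|\hat R_T-R\|_F>0$ almost surely, and $\hat R_T$ does not converge to $R$ in probability.*

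**Corollary 1.** *In the unstructured model, fix a profile and any $R$ with $2\le\operatorname{rank}R<N$. Then $\hat R_T\to R$ almost surely for every pilot sequence meeting the profile if and only if*

$$\frac{a_T}{\log\log T+\log b_T}\longrightarrow\infty .$$

*Proof:* Sufficiency is Theorem 2(a). If the ratio is bounded along a subsequence, then one of the two terms of the denominator is the larger one infinitely often, and the corresponding part of Theorem 3 applies. ■

### D. Special case of bounded power

**Corollary 2.** *Suppose that $\sup_T\rho_T<\infty$. The following are equivalent:*

1. *$\lambda_T\to\infty$;*
2. *$\hat R_T$ is consistent in probability at every $R\in\Theta$;*
3. *some estimator is consistent in probability at every $R\in\Theta$.*

*When they hold, the ML estimator recomputed only at the times $\min\{T:\lambda_T\ge k\}$, $k=1,2,\dots$, is strongly consistent.*

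The failure in Theorem 3(a) therefore consists of rare but recurring errors of fixed size. They can occur under $\lambda_T\ge K\log\log T$ for any constant $K$, although the data determine $R$.

## IV. Application to Massive MIMO

### A. Downlink

Let $N\ge2$ and $P_t=\sigma\sqrt\rho\,U_t$, where $\rho\ge1$ and the $U_t$ are independent Haar-distributed $N\times L$ isometries. Unitary invariance gives

$$\mathbb E\|U_t^H\Delta U_t\|_F^2=\frac{L(LN-1)\|\Delta\|_F^2+L(N-L)(\operatorname{Tr}\Delta)^2}{N(N^2-1)}\ge\frac{L^2}{2N^2}\|\Delta\|_F^2 .$$

The matrix Chernoff bound [12] states that independent $d\times d$ matrices $0\preceq X_t\preceq I$ with $\sum\mathbb EX_t\succeq\mu I$ satisfy $\sum X_t\succeq\mu I/2$ with probability at least $1-de^{-\mu/8}$. Hence $\lambda_T\ge TL^2/(16N^2)$ with probability at least $1-de^{-TL^2/(16N^2)}$.

Put $D=d\log(2ds)+x$. By (3) and (4), there is an absolute $C'$ such that $TL^2\ge C'N^2D$ implies

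$$\|\hat R_T-R\|_F^2\le C'\bar\mu^2\,\frac{N^2D}{TL^2}$$

with probability at least $1-2e^{-x}$. The effective sample size $TL^2/N^2$ found in [10] for back-projection thus appears for ML under every linear structure.

### B. Uplink

Suppose that user $k$ sends $p_{k,t}$ and that $\mathcal S$ consists of block-diagonal matrices, with one block per user. For $\Delta=\operatorname{diag}(\Delta_k)$, the vectorized model of [1, Sec. IV-B] gives $P_t^H\Delta P_t=\sum_kp_{k,t}p_{k,t}^H\otimes\Delta_k$. Its squared norm is $\sum_{k,l}|p_{k,t}^Hp_{l,t}|^2\operatorname{Tr}(\Delta_k\Delta_l)$. At bounded power, $\lambda_T$ is therefore comparable to the smallest eigenvalue of

$$\Big[\sum_{t\le T}|p_{k,t}^Hp_{l,t}|^2\Big]_{k,l}.$$

For reused orthonormal pilots, invertibility of this matrix is the rank condition of Neumann, Joham and Utschick [13]. Theorem 2 gives a sufficient growth rate. For example, let two users share a pilot except in $k_T$ slots where their pilots are orthogonal. The eigenvalue is then $k_T$, so ML is strongly consistent if $k_T/\log\log T\to\infty$.

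## V. Conclusion

Condition (1) replaces the linear excitation and the two-sided power bounds of [1], and it is the exact worst-case threshold in the sense of Corollary 1. We do not claim that it is necessary for each individual pilot sequence, for each structure $\mathcal S$, or at positive definite $R$. The results concern the global optimum of the likelihood and do not assert that an EM iteration reaches it.

## Appendix A: Proof of Theorem 1

We use the classical square-root likelihood ratio argument [14], maximum-volume bases [15], and a division of time by determinant doubling in the spirit of [16]. In this appendix, $C$ denotes absolute constants.

### 1) Preliminaries

For $S\in\Theta$, write $A_t=A_t(S-R)$ and $W_t=(I+A_t)^{-1}$. Since $\Sigma_t(S)\succeq\sigma^2I$, we have $0\prec W_t\preceq sI$ for $t\le T_2$. The vectors $\xi_t=\Sigma_t(R)^{-1/2}y_t$ are independent and standard, and

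$$\mathcal L_T(S)-\mathcal L_T(R)=\sum_{t\le T}\big[\xi_t^H(W_t-I)\xi_t-\log\det W_t\big]. \tag{5}$$

Moreover $\mathcal B_T(S)=\sum_{t\le T}\operatorname{Tr}\varphi(A_t)$, where for $u>-1$

$$\varphi(u)=\log\Big(1+\frac{u^2}{4(1+u)}\Big)=-\log\Big(1-\frac{u^2}{(2+u)^2}\Big)\ge\frac{u^2}{(2+u)^2}. \tag{6}$$

For $u\le1$ this gives $\varphi(u)\ge u^2/9$. For $u\ge1$ we have $\varphi(u)\ge\log(1+u/8)\ge\frac18\log(1+u)$. In both cases $\log(1+u^2)\le16\varphi(u)$. Thus $\Phi_T(\Delta)=\sum_{t\le T}\log\det(I+A_t(\Delta)^2)$ satisfies

$$\Phi_T(S-R)\le16\mathcal B_T(S),\qquad \log(1+\|\Delta\|_T^2)\le\Phi_T(\Delta)\le\|\Delta\|_T^2. \tag{7}$$

Since $\Sigma_t(R)\preceq\bar\mu\,\Sigma_t(I)$, we have $\|A_t(\Delta)\|_F\ge\|Q_t^H\Delta Q_t\|_F/\bar\mu$. Put $\theta_t=\|Q_t^H\Delta Q_t\|_F^2/\|\Delta\|_F^2\in[0,1]$. By concavity,

$$\log\det(I+A_t(\Delta)^2)\ge\log(1+\|A_t(\Delta)\|_F^2)\ge\theta_t\log(1+\|\Delta\|_F^2/\bar\mu^2).$$

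Summing over $t$ proves (3).

### 2) Two lemmas

Call a family of matrices *$\eta$-small* if there are fixed matrices $M_1,M_2,\dots$ with $\sum_i\|M_i\|_F\le\eta$ such that every member equals $\sum_i\theta_iM_i$ for some $\theta_i\in[-1,1]$. For Hermitian $D=\operatorname{diag}(D_1,\dots,D_n)$, put

$$Z_T(D)=\sum_{t\le T}(\xi_t^HD_t\xi_t-\operatorname{Tr}D_t).$$

**Lemma 1.** *If $\mathcal F$ is a $1$-small family of such matrices, then $\max_{T\le n}\sup_{D\in\mathcal F}|Z_T(D)|\le2y+6$ with probability at least $1-e^{-y}$.*

*Proof:* By orthogonal projection, the $M_i$ may be taken Hermitian and block-diagonal. Let $M$ be such a matrix with $\|M\|_F=1$. Since $-u-\log(1-u)\le u^2$ for $|u|\le1/2$, diagonalization gives $\mathbb Ee^{\pm Z_n(M)/2}\le e^{1/4}$. Doob's $L^2$ inequality for the submartingale $e^{|Z_T(M)|/4}$ yields

$$\mathbb E\max_{T\le n}e^{|Z_T(M)|/2}\le8e^{1/4}\le e^3.$$

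Jensen's inequality with weights $\|M_i\|_F$ now gives $\mathbb E\exp(\frac12\sum_i\max_T|Z_T(M_i)|)\le e^3$. Apply Markov's inequality. ■

The second lemma uses Warren's bound [17] in the form given in [18]: any $m\ge d$ real polynomials of degree at most $\kappa$ in $d$ variables take at most $(8e\kappa m/d)^d$ sign patterns in $\{-1,0,1\}^m$.

**Lemma 2.** *Let $r\ge1$ be an integer, let $s\ge1$, and let $A^1,\dots,A^d$ be Hermitian matrices of any common size with $\log\det(I+(A^i)^2)\le16r$. Suppose that $I+\sum c_iA^i\succeq I/s$ on a set $\mathcal K\subset[-2,2]^d$, and denote the inverse by $W(c)$. Then $\mathcal K$ can be partitioned into at most $(2drs)^{Cd}$ cells such that, for any point $c^1$ of a cell, the family $\{W(c)-W(c^1):c\text{ in that cell}\}$ is $(1/r)$-small.*

*Proof:* Write $A^i=X^i+Y^i$, where $X^i$ retains the eigenvalues of modulus greater than $1$. Then $\operatorname{rank}X^i\le24r$ and $\|Y^i\|_F^2\le24r$. Put

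$$\kappa=24dr,\qquad\Lambda=3s\kappa^3,\qquad\epsilon=(6r\kappa\Lambda^2)^{-1}.$$

The sum $\mathcal H$ of the ranges of the $X^i$ has dimension at most $\kappa$, and $\sum_i\|Y^i\|_F\le\kappa$.

Divide $[-2,2]^d$ into at most $(5/\epsilon)^d$ cubes of side at most $\epsilon$. Consider the points $c$ of $\mathcal K$ in one cube, and fix one of them, $c^0$. Define

$$W_0=W(c^0),\quad X(c)=\sum_i(c_i-c^0_i)X^i,\quad Y(c)=\sum_i(c_i-c_i^0)Y^i,$$

$$\widetilde W(c)=(W_0^{-1}+X(c))^{-1}=(W(c)^{-1}-Y(c))^{-1}.$$

As $\|Y(c)\|\le\kappa\epsilon\le1/(2s)$, we have $0\prec\widetilde W(c)\preceq2sI$.

The Hermitian matrix $\widetilde W-W_0=-W_0X\widetilde W$ has norm at most $2s$ and range in the fixed space $W_0\mathcal H$. Take a Frobenius-orthonormal basis $(B_l)$ of the Hermitian matrices supported on that space. It has at most $\kappa^2$ elements, and

$$\widetilde W(c)=W_0+\sum_lw_l(c)B_l,\qquad|w_l(c)|\le2s\kappa .$$

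So $\widetilde W$ is a combination, with coefficients in $[-1,1]$, of fixed matrices whose operator norms sum to at most $\Lambda$. The family $\{Y(c)\}$ is $\kappa\epsilon$-small. Substitute both representations in the Neumann series

$$W-\widetilde W=\sum_{k\ge1}(-1)^k\,\widetilde W(Y\widetilde W)^k$$

and expand. The resulting fixed matrices have total Frobenius norm at most $\sum_{k\ge1}\Lambda(\kappa\epsilon\Lambda)^k\le1/(3r)$. Hence $\{W(c)-\widetilde W(c)\}$ is $1/(3r)$-small.

Now subdivide the cube according to the integers $\lfloor w_l(c)/\epsilon\rfloor$. On each resulting cell, $\{\widetilde W(c)-\widetilde W(c^1)\}$ is $\kappa^2\epsilon$-small, and $\kappa^2\epsilon\le1/(3r)$. Adding the three differences that make up $W(c)-W(c^1)$ gives the required smallness.

It remains to count the cells. The matrix $X(c)$ is linear in $c-c^0$ and has rank at most $\kappa$, so every minor of $W_0^{-1}+X(c)$ has degree at most $\kappa$ in $c$. By Cramer's rule, $w_l=p_l/p_0$ for real polynomials of degree at most $\kappa$, with $p_0>0$ at the points considered. A cell is determined by the signs of $p_l-k\epsilon p_0$ for integers $|k|\le2s\kappa/\epsilon+1$. There are at most $(2drs)^C$ such polynomials, and Warren's bound finishes the proof. ■

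### 3) Division of time into epochs

The seminorms $\|\cdot\|_T$, $T_1\le T\le T_2$, have a common kernel, on which all $A_t$ with $t\le T_2$ vanish. Passing to the quotient can only reduce $d$, so we assume that they are norms. If the quotient is zero, there is nothing to prove.

Fix an integer $r\ge1$. The compact sets $\mathcal E_T=\{\Delta\in V:\Phi_T(\Delta)\le16r\}$ decrease with $T$. Let $v_T$ be the largest absolute determinant of $d$ elements of $\mathcal E_T$, in coordinates orthonormal for $\|\cdot\|_{T_1}$. By (7), $\mathcal E_T$ lies between the balls of radii $1/\Gamma$ and $e^{8r}$, so

$$\Gamma^{-d}\le v_T\le e^{8dr}.$$

An *epoch* is a maximal interval on which $\lfloor\log_2v_T\rfloor$ is constant. There are at most $14dr(1+\log\Gamma)$ epochs.

Consider an epoch with last time $n$, and let $\Delta_1,\dots,\Delta_d$ attain $v_n$. Suppose that $T$ is in the epoch and $\mathcal B_T(S)\le r$. Then $S-R$ and all the $\Delta_i$ lie in $\mathcal E_T$, and Cramer's rule gives

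$$S-R=\sum_ic_i\Delta_i,\qquad |c_i|\le v_T/v_n\le2.$$

Apply Lemma 2 to $A^i=\operatorname{diag}(A_t(\Delta_i))_{t\le n}$, taking for $\mathcal K$ the vectors in $[-2,2]^d$ that correspond to elements of $\Theta$. All these choices are deterministic.

### 4) Control on a cell

Put $G_T(S)=\mathcal B_T(S)-\mathcal L_T(S)+\mathcal L_T(R)$ and $W=\operatorname{diag}(W_t)_{t\le n}$. From (5),

$$G_T(S)=\sum_{t\le T}\Big[\xi_t^H(I-W_t)\xi_t+2\log\det\frac{I+W_t}2\Big]=Z_T(I-W)-\psi_T(W),$$

where $\psi_T(W)=\sum_{t\le T}[\operatorname{Tr}(W_t-I)-2\log\det\frac{I+W_t}2]$. For fixed $S$, the process $e^{G_T(S)/2}$ is a positive martingale of mean one.

The gradient of $\psi_T$ has blocks $-A_t(2I+A_t)^{-1}$. By (6), its squared norm is at most $\mathcal B_T(S)$. On positive definite matrices, the second derivative of $\psi_T$ in a direction $D$ is at most $2\|D\|_F^2$.

Fix a representative $S^1$ of a cell, with matrix $W^1$. Let $S$ be in the same cell with $\mathcal B_T(S)\le r$, and put $D=W-W^1$. Since $\|D\|_F\le1/r$, Taylor's formula at $W$ gives $\psi_T(W^1)\le\psi_T(W)+2$. Therefore

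$$G_T(S)\le G_T(S^1)+|Z_T(D)|+2.$$

By the martingale maximal inequality and Lemma 1, the right side is at most $4y+8$ throughout the cell and the epoch, with probability at least $1-2e^{-y}$.

Take a union bound over cells and epochs, allowing failure probability $e^{-x}/(2r)$ for each $r=1,2,4,\dots$. With probability at least $1-e^{-x}$, whenever $\mathcal B_T(S)\le r$,

$$G_T(S)\le C\big[d\log(2drs)+\log(1+\log\Gamma)+x\big].$$

The least such $r$ satisfies $r\le1+2\mathcal B_T(S)$. Finally, $Cd\log r\le r/4+Cd\log(4Cd)$, and the theorem follows. ■

## Appendix B: Proofs of Theorem 2 and Corollary 2

*Theorem 2.* Part (b) follows from (3) and (4). For (a), fix $T_1\ge16$ with $\lambda_{T_1}>0$. We have

$$\|\Delta\|_T\le\sqrt T\rho_T\|\Delta\|_F,\qquad\|\Delta\|_{T_1}\ge\sqrt{\lambda_{T_1}}\,\|\Delta\|_F/\bar\mu .$$

For each large integer $k$, let $T_2$ be the last time with $\omega_{T_2}\le k$. Theorem 1 applies with $\Gamma=O(\sqrt{T_2}\rho_{T_2})$, and both $\log s$ and $\log(1+\log\Gamma)$ are $O(k)$. Choose $x=k$ and apply the Borel–Cantelli lemma. Taking $k=\lceil\omega_T\rceil$ gives $\mathcal B_T(\hat R_T)=O(\omega_T)$ almost surely, and (3) concludes. ■

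We record a moment bound. For fixed $S$, the inequality $\log(1+u)-u/(1+u)\le u^2/(1+u)$ shows that the $t$-th term of (5) has

$$\text{mean}\le\|W_t\|\,\|A_t\|_F^2,\qquad\text{variance}=\|W_t-I\|_F^2\le\|W_t\|^2\|A_t\|_F^2. \tag{8}$$

*Corollary 2.* Theorem 2(b) gives $1\Rightarrow2$, and $2\Rightarrow3$ is immediate.

For $3\Rightarrow1$ we use a two-point argument, as in [5]. If $\lambda_T$ is bounded, compactness gives $\Delta\in V\setminus\{0\}$ with $\sum_t\|Q_t^H\Delta Q_t\|_F^2<\infty$. Take $R$ in the relative interior of $\Theta$ and $S=R+\epsilon\Delta\in\Theta$ with $\epsilon>0$. By bounded power and (8), the Kullback–Leibler divergence between the two laws of $(y_1,\dots,y_T)$ stays bounded. No test between them has both errors tending to zero, so no estimator is consistent at both.

For the last assertion, apply (3) and (4) at the $k$-th update with $x=2\log(k+1)$, and use the Borel–Cantelli lemma. ■

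## Appendix C: Proof of Theorem 3

Rescaling $P_t,y_t,\sigma$ together and changing basis, we may assume that $\sigma=2$ and $R=\operatorname{diag}(\mu_1,\dots,\mu_N)$, with $\mu_1>0$ and $\mu_3=0$. In part (b) we also take $\mu_2>0$.

Call slot $t$ *reserved* if $\lceil4a_t\rceil>\lceil4a_{t-1}\rceil$, and *free* otherwise. No two consecutive slots are reserved. In reserved slots we use $P_t=2I$, so that $Q_t=I/\sqrt2$. There are $\lceil4a_T\rceil$ of them up to time $T$. Hence $\lambda_T\ge a_T$, whatever is sent in the free slots.

The free slots are filled in successive episodes. In each episode the pilots up to some time $n_0$ are already fixed, and we choose a large integer $n$. The symbols $O$ and $o$ refer to $n\to\infty$ with the other choices fixed. Constants $c,C,C_0,C_1$ are positive and depend only on $R$ and the profile. By (8), if $\|P_t\|\le2$, then the $t$-th term of (5) has mean and variance at most

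$$C\|P_t^H(S-R)P_t\|_F^2. \tag{9}$$

### 1) Proof of part (a)

We probe directions ever closer to the kernel of $R$. Occasionally the energy received on a probe falls below the noise level. The likelihood then favors a smaller variance in that direction, and positivity forces a change of fixed size elsewhere in the matrix.

*The pilots.* Put $v=e_1+e_2$ and group the free slots into rounds of length $N+1$. Each round first sends the $N$ *anchors*

$$e_1+e_3,\quad e_1-e_3,\quad v,\quad e_4,\ \dots,\ e_N,$$

and then a *probe* $e_3+\delta v$ with $0<\delta\le1$. The anchors form a basis and each has positive lower density, so (2) holds. Also $I\preceq P_t^HP_t\preceq4I$. Thus $\rho_T=1$ and the hypotheses of [1, Thm. 1] hold.

Let $n\to\infty$ along a sequence with $\lceil4a_n\rceil\le C\log\log n$. Put $C_0=(1+\mu_1+\mu_2)^2$ and

$$J=\lfloor\sqrt{\log n}\rfloor,\qquad m=\Big\lfloor\frac{\log J}{2C_0}\Big\rfloor,\qquad\delta_j=J^{-j},\qquad k_j=m\delta_j^{-4}.$$

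The episode has $J$ stages. Stage $j$ consists of $k_j$ rounds with probe $q_j=e_3+\delta_jv$, and ends at time $\tau_j$. Since

$$\tau_J\le n_0+2(N+1)mJ^{4J+1}=n^{o(1)},$$

at most $Cm$ reserved slots occur by time $\tau_J$. All estimates below are uniform in $j\le J$.

*A fluctuation of the probes.* Let $Y_j$ be the average of $|y_t|^2$ over the probes of stage $j$, and let

$$E_j=\{4-\delta_j^2\le Y_j\le4\}.$$

The variable $Y_j/(4+\delta_j^2(\mu_1+\mu_2))$ is an average of $k_j$ standard exponentials. By Stirling's bound, its density is at least $e^{-1}\sqrt{k_j}\,e^{-k_j(1-u)^2}$ for $u\in[1/2,1]$. For large $n$, the event $E_j$ corresponds to an interval of length at least $\delta_j^2/5$ inside $[1-\sqrt{C_0}\,\delta_j^2,1]$. Hence, for large $n$,

$$\mathbb P(E_j)\ge\frac{\sqrt m}{5e}e^{-C_0m}\ge J^{-1/2}. \tag{10}$$

*A competing covariance.* Let $0<\eta\le\min(1,\mu_1/2)$, to be fixed below, and put

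$$\beta=\sqrt{\mu_1-\eta},\qquad\gamma=\sqrt{\mu_2+\eta},\qquad\alpha=\sqrt{\mu_1-\delta_j^2\gamma^2}.$$

Let $S_j$ agree with $R$ outside the leading $3\times3$ block. On that block, let its Hermitian form in the basis $(e_1,v,e_3)$ be the Gram matrix of the plane vectors

$$(\alpha,0),\qquad(\beta,\gamma),\qquad(0,-\delta_j\gamma).$$

Then $S_j\succeq0$ and $\|S_j-R\|_F\le C(\eta+\delta_j)$. Direct calculation gives $p^H(S_j-R)p=0$ for every anchor $p$, and

$$q_j^HS_jq_j=\delta_j^2(\mu_1-\eta),\qquad|q_i^H(S_j-R)q_i|\le2\gamma^2\delta_i\delta_j\quad(i<j).$$

Write $\mathcal L_{\tau_j}=\mathcal L'+\mathcal L''$, where $\mathcal L''$ collects the probes of stage $j$. Let $\mathcal B'$ be the part of $\mathcal B_{\tau_j}$ corresponding to $\mathcal L'$. In the sum of (9) over the slots of $\mathcal L'$, with $S=S_j$:

- the slots up to $n_0$ contribute $O(1)$;
- the reserved slots contribute at most $Cm(\eta+\delta_j)^2$;
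- the anchors contribute zero;
- the earlier probes of the episode contribute at most $Cm\sum_{i<j}(\delta_j/\delta_i)^2=o(1)$.

Apply Chebyshev's inequality to these slots, and apply Theorem 1 to them with $\Gamma=1$. For a constant $C_1$ independent of $\eta$, the event $F_j$ on which

$$\mathcal L'(S)-\mathcal L'(S_j)\ge\tfrac12\mathcal B'(S)-\sqrt m-C_1\eta^2m\quad\text{for all }S\succeq0 \tag{11}$$

has probability $1-o(1)$. Fix $\eta$ so that also $C_1\eta\le\mu_1/200$, and put $\epsilon=\eta/14$.

*The competitor beats every matrix near $R$.* Assume $E_j\cap F_j$, write $\delta=\delta_j$, and let $S\succeq0$ satisfy $\|S-R\|_F\le\epsilon$. We have $\mathcal L''(S)=k_jf(q_j^HSq_j)$, where $f(z)=\log(4+z)+Y_j/(4+z)$. On $E_j$,

$$\frac z{(4+z)^2}\le f'(z)\le\frac{z+\delta^2}{16}\qquad(z\ge0). \tag{12}$$

Suppose first that $|\operatorname{Re}S_{13}|\le\epsilon\delta$. Since $e_1^HSq_j=S_{13}+\delta(S_{11}+S_{12})$, the Cauchy–Schwarz inequality for $S\succeq0$ gives

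$$q_j^HSq_j\ge\frac{|e_1^HSq_j|^2}{S_{11}}\ge\delta^2\frac{(\mu_1-3\epsilon)^2}{\mu_1+\epsilon}\ge\delta^2(\mu_1-7\epsilon)=\delta^2(\mu_1-\eta/2).$$

Integrating (12) yields $\mathcal L''(S)-\mathcal L''(S_j)\ge\mu_1\eta m/100$ for large $n$. With (11),

$$\mathcal L_{\tau_j}(S)-\mathcal L_{\tau_j}(S_j)\ge\mu_1\eta m/200-\sqrt m>0.$$

Suppose next that $|\operatorname{Re}S_{13}|>\epsilon\delta$. Each of the anchors $e_1\pm e_3$ has been sent at least $k_j$ times, and the values of the form $S-R$ on them differ by $4\operatorname{Re}S_{13}$. Thus (6) gives

$$\mathcal B'(S)\ge ck_j\epsilon^2\delta^2\ge c\epsilon^2mJ^2.$$

By (12), $\mathcal L''(S)-\mathcal L''(S_j)\ge k_j[f(0)-f(\delta^2\mu_1)]\ge-Cm$. Together with (11), this again gives $\mathcal L_{\tau_j}(S)>\mathcal L_{\tau_j}(S_j)$ for large $n$.

Consequently, on $E_j\cap F_j$ every minimizer satisfies $\|\hat R_{\tau_j}-R\|_F>\epsilon$.

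*Some stage succeeds.* Let $X=\sum_j1_{E_j}$ and $X'=\sum_j1_{E_j\setminus F_j}$. The $E_j$ are independent, so $\operatorname{Var}X\le\mathbb EX$, and $\mathbb EX\ge\sqrt J$ by (10). For each $j$, the events $E_j$ and $F_j$ depend on disjoint slots, so $\mathbb EX'=o(\mathbb EX)$. By the Chebyshev and Markov inequalities, $X>\frac12\mathbb EX>X'$ with probability $1-o(1)$. In that case some $E_j\cap F_j$ occurs.

In the $i$-th episode, choose $n$ so that this probability is at least $1-2^{-i}$, and start the next episode after $\tau_J$. The number $\epsilon$ is the same in all episodes, so the Borel–Cantelli lemma proves (a). ■

### 2) Proof of part (b)

Here one strong observation creates a spike in the likelihood, as in classical examples of inconsistent ML estimators [19].

If $n$ is reserved, then $n+1$ is free. Hence there are arbitrarily large free $n$ with $\lceil4a_n\rceil\le C\log b_n$. Take such an $n$ and write $b=b_n$. Send $e_1$ in the free slots strictly between $n_0$ and $n$, and end the episode with

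$$P_n=2\sqrt b\,U,\qquad U=[\,e_1,\ \sin\theta\,e_2+\cos\theta\,e_3\,],$$

where $\theta\in(0,1)$ is fixed below. Write $y_n=2z$, with $z=\sqrt b\,U^Hh+\nu$, $h\sim\mathcal{CN}(0,R)$ and $\nu\sim\mathcal{CN}(0,I_2)$. Up to an additive constant, the last term of $\mathcal L_n$ is

$$\ell(S)=\log\det(I+bU^HSU)+z^H(I+bU^HSU)^{-1}z.$$

Put $\epsilon=\frac12\min(\mu_1,\mu_2\sin^2\theta)$. If $\|S-R\|_F\le\epsilon$, then $U^HSU\succeq\epsilon I$, and so

$$\ell(S)\ge2\log(b\epsilon). \tag{13}$$

Let $h^{(1)},h^{(2)}$ be the first two coordinates of $h$. The event

$$E=\{|h^{(2)}|<|h^{(1)}|\le1,\ \|\nu\|\le1\}$$

has a probability $p>0$ that does not depend on the episode. On $E$, define

$$\zeta=h^{(2)}/h^{(1)},\qquad M=I+\tan\theta\;e_3(\zeta e_1-e_2)^{\mathsf T},\qquad S^*=MRM^H .$$

Then $S^*\succeq0$, $S^*_{11}=\mu_1$ and $\|S^*-R\|_F\le C\theta$. With $g=(1,\zeta\sin\theta)^{\mathsf T}$, we have $U^HS^*U=\mu_1gg^H$ and $U^Hh=h^{(1)}g$. Hence

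$$\ell(S^*)\le\log(1+2b\mu_1)+2/\mu_1+2\le\log b+C. \tag{14}$$

The matrix $S^*$ is independent of the earlier observations. Condition on $(h,\nu)\in E$. By (8) and (9), $\mathcal L_{n-1}(S^*)-\mathcal L_{n-1}(R)$ has mean and variance at most $C\theta^2\log b+O(1)$. Fix $\theta$ with $C\theta^2\le1/4$. By Chebyshev's inequality, this difference is at most $\frac12\log b$ with conditional probability $1-o(1)$, uniformly on $E$.

Since $\rho_{n-1}$ does not grow with $n$, Theorem 1 also gives $\inf_S\mathcal L_{n-1}(S)\ge\mathcal L_{n-1}(R)-\sqrt{\log b}$ with probability $1-o(1)$. Combine these bounds with (13) and (14). On $E$, outside an event of probability $o(1)$, every $S\succeq0$ with $\|S-R\|_F\le\epsilon$ satisfies

$$\mathcal L_n(S)-\mathcal L_n(S^*)\ge\tfrac12\log b-\sqrt{\log b}-O(1)>0.$$

In the $i$-th episode, choose $n$ so that the exceptional probability is at most $2^{-i}$. Then $\mathbb P(\|\hat R_n-R\|_F>\epsilon)\ge p-2^{-i}$, which excludes convergence in probability. The events $E$ of different episodes are independent, so the two Borel–Cantelli lemmas show that almost surely the error exceeds $\epsilon$ infinitely often. Finally, $\rho_T\le b_T$ because $b_T$ is nondecreasing. ■
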